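# The Exact Exponent for Predicting Concatenations of Unital Quantum Processes and Their Adjoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shadow engineering [arXiv:2606.12035] aims to predict a process built from unknown channels by concatenation and adjoints, without running it. We determine what this costs. Let $f$ be a concatenation of $k$ unknown unital $n$-qubit channels, any of which may be replaced by its adjoint, with $m-1$ changes of direction. For $\epsilon\le1/3$, estimating a Pauli transfer coefficient of $f$ to error $\epsilon$ takes $\epsilon^{-2}+4^{n(1-1/m)}\epsilon^{-2/m}$ forward calls in the worst case, up to factors polynomial in $n$ and $k$. The lower bound covers all adaptive protocols with unlimited quantum memory. We obtain equally tight laws for a prescribed input state, and for concatenations of arbitrary channels held by classically communicating laboratories that may measure many outputs jointly. The last of these disproves the polynomial bound claimed for concatenation in that work. Our main tool is a Fourier-growth inequality for quantum protocols that query noisy channels. The hard instances are noisy, and we claim no lower bound when the channels are promised to be unitary.

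*Introduction.*—Randomized experiments on an unknown channel predict its local properties efficiently, on average over inputs [2]. Tian *et al.* [1] asked whether the same holds for a process $f(\mathcal E_1,\dots,\mathcal E_k)$ that is never run. Their two basic operations are the adjoint and concatenation. Together these generate echo sequences, recovery maps and long-time dynamics. Can their predictions be had cheaply, or do they require tomography?

Earlier work treats special cases. Zhu *et al.* [3] estimate expectation values of a single adjoint by quasiprobability sampling. Physically implementing the adjoint of a general unital channel in dimension $d$ takes $\Theta(d^4/\epsilon)$ calls [4]. Out-of-time-order correlators of unitaries need $\Omega(d^{1/4})$ forward calls without quantum memory [5]. An echo with one reversal is closely related to comparing two mixed states, which takes $\Theta(d)$ copies [6,7]. Predicting a concatenation from its parts is the wire-cutting problem. Quasiprobability methods pay a factor of order $d^2$ per cut, and a lower bound of order $d$ is known for one cut when runs are measured separately [8,9]. Local learning handles $k$ cuts with $\tilde O(k^3d^3/\epsilon^2)$ experiments [10].

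We find the cost of every word in the two operations, for unital channels and up to factors polynomial in $n$ and $k$. It is governed by the number $m$ of maximal stretches that run in one time direction. At constant accuracy it is $d^{2-2/m}$. One reversal therefore makes prediction exponentially hard, even for a quantum computer connected to the devices. Each further reversal raises the exponent, but the cost stays near or below the square root of the $d^4$ parameters of a channel.

The exponent resembles that of $k$-fold Forrelation [11–13]. From Bansal and Sinha [12] we borrow the plan of combining integration by parts with a bound on higher derivatives of the acceptance probability. Such bounds are known for decision trees [13], including by martingale arguments [14], and for some noisy quantum models with Boolean oracles [15]. We prove one for arbitrary quantum protocols that call noisy channels. Its first level is a form of the standard quantum limit [16].

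*Background and notation.*—Let $d=2^n$ and $\operatorname{tr}=\operatorname{Tr}/d$. We write $\|\cdot\|$ for the operator norm, $\mathbb S$ for the swap, and $Z$ for Pauli $Z$ on the first qubit. The Choi operator of $\mathcal E$ is $\sum_{x,y}|x\rangle\langle y|\otimes\mathcal E(|x\rangle\langle y|)$. If $\mathcal E$ is unital, then $\mathcal E^\dagger$ is also a channel. A *word* is a map

$$f=\mathcal E_k^{s_k}\circ\cdots\circ\mathcal E_1^{s_1},\qquad s_i\in\{1,\dagger\}.$$

A *run* is a maximal interval on which $s_i$ is constant. It is *forward* if $s_i=1$ and *backward* otherwise.

A *protocol* is any quantum circuit with ancillas, measurements and feedback that calls the channels $\mathcal E_i$. It cannot call their adjoints. The *cost* $N$ of a task is the least total number of calls that achieves error at most $\epsilon$ with probability at least $2/3$ on every instance. Only calls are counted. Throughout, $0<\epsilon\le1/3$, the letters $c,C$ denote positive universal constants, and

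$$Q_m(\epsilon)=\frac1{\epsilon^2}+\frac{d^{\,2-2/m}}{\epsilon^{2/m}}.$$

*Prediction framework.*—The estimator for $\operatorname{tr}[Of(P)]$ has three steps.

(1) Execute each run in its physical direction. A forward run is a channel $\mathcal F_j=\mathcal E_b\circ\cdots\circ\mathcal E_a$. A backward run is the adjoint of $\mathcal F_j=\mathcal E_a\circ\cdots\circ\mathcal E_b$. Prepare $M$ copies of the normalized Choi state $\omega_j$ of each $\mathcal F_j$.

(2) Name the registers of $\omega_j$ as $(\mathsf L_j,\mathsf R_j)$. This pair is (input, output) for a forward run and (output, input) for a backward run. Join neighboring runs by swaps:

$$H=P'_{\mathsf L_1}\otimes\bigotimes_{j=1}^{m-1}\big(d\,\mathbb S_{\mathsf R_j\mathsf L_{j+1}}\big)\otimes O'_{\mathsf R_m}.\tag{1}$$

Here $P'=P^T$ if the first run is forward, and $O'=O^T$ if the last run is backward. Otherwise $P'=P$ and $O'=O$.

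(3) Measure the average $\hat H$ of $H$ over all $M^m$ ways of choosing one copy per run. This is a quantum U-statistic [7,17].

When the parts of a concatenation can exchange only classical data, we instead pass along an unbiased estimate of the intermediate state, using the estimator of Ref. [18].

*Prediction performance.*—The first theorem concerns the Pauli transfer coefficients, from which the predictors of Refs. [1,2] are built.

**Theorem 1 (Words in channels and adjoints).** *Let $f$ be a word of length $k$ with $m$ runs, in unknown unital channels. The cost of estimating $\operatorname{tr}[Of(P)]$, for given Hermitian $O,P$ of norm at most one, satisfies*

$$\frac{c\,Q_m(\epsilon)}{m^3(n+\log m)}\le N\le C\,k\,m^2\,Q_m(\epsilon).\tag{2}$$

*The lower bound holds already for $O=P=Z$.*

**Theorem 2 (Prescribed input state).** *Let $f$ be a word of length $k$ in unknown unital channels, with $r\ge1$ runs after any initial forward run is deleted. The cost of estimating $\operatorname{Tr}[Of(\rho)]$, for a given state $\rho$ and $\|O\|\le1$, satisfies (2) with $m$ replaced by $r$ and $Q_m(\epsilon)$ replaced by*

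$$Q_r(\epsilon/\sqrt d)=\frac d{\epsilon^2}+\frac{d^{\,2-1/r}}{\epsilon^{2/r}}.$$

At constant accuracy, and up to a factor $O(n)$, the first cases are as follows.

| $f$ | Pauli coefficient | Prescribed state |
|---|---|---|
| $\mathcal E_1^\dagger$ | $1$ | $d$ |
| $\mathcal E_2^\dagger\mathcal E_1$ | $d$ | $d$ |
| $\mathcal E_2\mathcal E_1^\dagger$ | $d$ | $d^{3/2}$ |
| $\mathcal E_3\mathcal E_2^\dagger\mathcal E_1$ | $d^{4/3}$ | $d^{3/2}$ |
| $\mathcal E_4^\dagger\mathcal E_3\mathcal E_2^\dagger\mathcal E_1$ | $d^{3/2}$ | $d^{5/3}$ |

Replacing a quantum wire by a classical one has the same price as a reversal.

**Theorem 3 (Concatenation from short experiments).** *Let $1\le w\le k$ and $m=\lceil k/w\rceil$. Let $\rho$ and $O$ be given, with $\|O\|\le1$. The channels need not be unital.*

*(a) Suppose that for each interval of at most $w$ indices, one laboratory may run any protocol on the corresponding channels. The laboratories share no entanglement and communicate classically. Then the cost of estimating $\operatorname{Tr}[O\,\mathcal E_k\circ\cdots\circ\mathcal E_1(\rho)]$ satisfies (2).*

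*(b) Let $d\ge8k$. Suppose each experiment applies one unknown channel $\mathcal E$ at most $w$ times in succession to a classically specified $n$-qubit state. Outputs may be stored and measured jointly, and later inputs may depend on the outcomes. Then the cost of estimating $\operatorname{Tr}[O\mathcal E^k(\rho)]$ satisfies (2), with the lower bound divided by $k^2$.*

All three lower bounds use one family. Each channel reads a bit from a hidden random subspace and writes it into another, and the answer is a sign planted in one channel. Integrating by parts over a hidden subspace gains a factor $1/d$ and adds one derivative of the acceptance probability. Each derivative costs only about $\sqrt N$. A sign planted in the middle allows $m-1$ such steps, which gives the threshold $N^{m/2}\approx d^{m-1}/\epsilon$. Full proofs are in the Supplemental Material.

*Consequences for shadows, echoes and dynamics.*—Averaging over inputs does not remove the cost. A distribution of states is *locally flat* if it is invariant under single-qubit Clifford gates.

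**Corollary 1.** *Fix $k$ and $0<\mu\le1/27$. In the setting of Theorem 1 or Theorem 3(a), consider learning a predictor of $\operatorname{Tr}[Of(\rho)]$, for a given $O$, with mean squared error at most $\mu$ over a locally flat distribution. The worst-case cost is $4^{n(1-1/m)}$ up to factors polynomial in $n$. The lower bound holds for unital channels, $O=Z$ and random product stabilizer inputs.*

Separately collected shadows of two channels fall under Theorem 3(a) with $k=2$ and $w=1$. They therefore require $\Omega(2^n/n)$ samples. In the hard instance $f^\dagger(O)$ has weight one and norm at most one, so Theorem 2 of Ref. [1] is false as stated. The error budget in its proof contains a term proportional to $\sqrt{N_1}+1$, which cannot be made small.

The exponents persist when all letters of the word are the same channel.

**Corollary 2.** *Let $d\ge8k$ and $\epsilon\le2^{-k}/(12k)$. The bounds on the cost in Theorems 1 and 2 hold under the promise $\mathcal E_1=\dots=\mathcal E_k$, with $c$ depending on $k$.*

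For fixed $j$ and small constant error, a coefficient of the repeated echo $(\mathcal E^\dagger\mathcal E)^j$ thus costs $d^{2-1/j}$ forward calls, up to a factor $O(n)$. Constantly many calls suffice if $\mathcal E^\dagger$ is available. Theorem 3(b) gives the corresponding price of extrapolating dynamics. Even one step beyond the longest experiment costs $2^n$ calls, up to factors polynomial in $n$ and $k$.

*Conclusion.*—For unital processes, the worst-case exponent of virtual composition is set by the number of reversals. The adjoint and concatenation are each cheap for Pauli coefficients when forward execution is allowed, but their combination is not. At accuracy $\epsilon\le1/d$ the exponential overhead in (2) disappears, since then $Q_m(\epsilon)\le2\epsilon^{-2}$. We have not removed the factor $n$ between the bounds. Nor do we determine the cost under a unitarity promise or with single-copy measurements.

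---

# Supplemental Material

## I. Prediction framework

Both estimators are analyzed through their variance and Chebyshev's inequality.

**Lemma 1 (From variance to calls).** *For each $C\ge1$ there is $C'$ such that $M\ge C'm^2Q_m(\epsilon)$ implies*

$$\frac{3m}{M}\Big(1+\frac{Cd}{\sqrt M}\Big)^{2(m-1)}\le\frac{\epsilon^2}3 .$$

*Proof.* Take $C'=\max(9e^2,4C^2)$. If $M\ge C^2m^2d^2$, the left side is at most $3e^2m/M\le\epsilon^2/3$. Otherwise the bracket is at most $2Cmd/\sqrt M$. Since $M^m\ge(C'm^2)^md^{2m-2}/\epsilon^2$, the left side is then at most $3\epsilon^2/(C'm)$. ∎

### A. Joint measurement of Choi states

Define $\mathcal T_j(X)=d\operatorname{Tr}_{\mathsf L_j}[(X\otimes I)\omega_j]$. This equals $\mathcal F_j(X^T)$ for a forward run and $\mathcal F_j^\dagger(X)^T$ for a backward run. The runs alternate, so the inner transposes cancel:

$$\operatorname{tr}[Of(P)]=\operatorname{tr}[O'\,\mathcal T_m\cdots\mathcal T_1(P')].\tag{S1}$$

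We also have

$$\operatorname{Tr}_{\mathsf L_j\mathsf R_j}\big[(X_{\mathsf L_j}\otimes d\,\mathbb S_{\mathsf R_j\mathsf L_{j+1}})\,\omega_j\big]=\mathcal T_j(X)_{\mathsf L_{j+1}}.\tag{S2}$$

**Lemma 2 (Variance of the U-statistic).** *For unital channels, Hermitian $P$ and $\|O\|\le1$, the observable $\hat H$ has mean $\operatorname{tr}[Of(P)]$ and variance at most*

$$\operatorname{tr}(P^2)\,\frac mM\Big(1+\frac{d^2}M\Big)^{m-1}.$$

*Proof.* The mean follows from (S1) and (S2). For $S\subseteq[m]$, let $H_S$ be $H$ with each run $j\notin S$ traced against $\omega_j$. Two choices of copies that agree exactly on $S$ contribute $\langle H_S^2\rangle$ to the second moment, where the expectation is in $\bigotimes_{j\in S}\omega_j$. At most a fraction $M^{-|S|}$ of pairs do so. The empty set contributes at most the squared mean. Hence

$$\operatorname{Var}\hat H\le\sum_{S\ne\emptyset}M^{-|S|}\langle H_S^2\rangle.\tag{S3}$$

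By (S2), $H_S=P_S\otimes\bigotimes G\otimes O_S$, with one factor

$$G=d\,(\mathrm{id}\otimes\mathcal T_{j-1}\cdots\mathcal T_{i+1})(\mathbb S)\quad\text{on }\mathsf R_i\mathsf L_j$$

for each pair $i<j$ of consecutive elements of $S$. The end factors are images of $P'$ and $O'$ under unital channels and transposes. Thus $\operatorname{tr}P_S^2\le\operatorname{tr}P^2$ and $\|O_S\|\le1$.

If $j-i-1$ is even, the map in $G$ is a unital channel, so $\|G\|\le d$. In this case set $G'=I$. If $j-i-1$ is odd, $G$ is $d$ times the Choi operator of a channel, so $0\le G\le d^2I$. In this case set $G'=G$.

In both cases $G^2\le d^2G'$, and $G'=d(\mathrm{id}\otimes\mathcal N)(\mathbb S)$ for a trace-preserving map $\mathcal N$. Contracting from left to right with (S2) applies only trace-preserving maps, so

$$\langle H_S^2\rangle\le d^{2(|S|-1)}\big\langle P_S^2\otimes\textstyle\bigotimes G'\otimes I\big\rangle=d^{2(|S|-1)}\operatorname{tr}P_S^2 .\tag{S4}$$

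Insert this in (S3) and use $\binom ms\le m\binom{m-1}{s-1}$. ∎

### B. Propagation through classical links

The debiased Keyl algorithm [18, Definition 1.2 and Theorems 1.3–1.4] measures $M$ copies of a state $\tau$ and returns a Young diagram $\lambda\vdash M$ and a Hermitian matrix $\hat\tau$. The eigenvalues of $M\hat\tau$ are

$$\lambda_i+\#\{j\le d:\lambda_j<\lambda_i\}-\#\{j\le d:\lambda_j>\lambda_i\}.$$

It satisfies $\mathbb E\hat\tau=\tau$. With $h\le d$ the number of nonzero rows of $\lambda$, every Hermitian $B$ obeys

$$\operatorname{Var}\operatorname{Tr}(B\hat\tau)\le\frac{2\operatorname{Tr}(B^2\tau)}M+\frac{\mathbb Eh}{M^2}\operatorname{Tr}B^2 .$$

The eigenvalue formula gives $\|\hat\tau\|_1\le1+2dh/M$. The variable $h$ is distributed as the length of the longest strictly decreasing subsequence of $M$ independent letters drawn from the spectrum of $\tau$ [19]. Therefore $\Pr[h\ge u]\le\binom Mu/u!\le(e^2M/u^2)^u$, and $\mathbb Eh^2=O(M)$. With $g=1+Cd/\sqrt M$ and $\|B\|\le1$, we obtain

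$$\mathbb E\|\hat\tau\|_1^2\le g^2,\qquad\operatorname{Var}\operatorname{Tr}(B\hat\tau)\le2g^2/M.\tag{S5}$$

**Lemma 3 (Unbiased propagation).** *For arbitrary channels $\mathcal F_1,\dots,\mathcal F_m$ and $\|O\|\le1$, there is an unbiased estimator of $\operatorname{Tr}[O\mathcal F_m\cdots\mathcal F_1(\rho)]$ with variance at most $2mg^{2(m-1)}/M$. It calls each channel $2M$ times on classically specified inputs, and measures jointly only outputs of the same channel.*

*Proof.* Set $X_0=\rho$. Given the Hermitian matrix $X_{j-1}$, write $X_{j-1}=a_+\tau_+-a_-\tau_-$ with states $\tau_\pm$, weights $a_\pm\ge0$ and $a_++a_-=\|X_{j-1}\|_1$.

For $j<m$, estimate each $\mathcal F_j(\tau_\pm)$ from $M$ copies, and let $X_j$ be the same combination of the two estimates. For $j=m$, measure $O$ on $M$ copies of each $\mathcal F_m(\tau_\pm)$, and output the same combination of the two sample means.

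By (S5) and Minkowski's inequality, $\mathbb E\|X_j\|_1^2\le g^{2j}$. The numbers $\operatorname{Tr}[O\mathcal F_m\cdots\mathcal F_{j+1}(X_j)]$ for $0\le j<m$, followed by the output, form a martingale that starts at the target. Its $j$th increment has variance at most $2g^{2j}/M$ for $j<m$. The last has variance at most $g^{2(m-1)}/M$. Adding these proves the claim. ∎

## II. Lower-bound framework

### A. Fourier growth for protocols with noisy calls

Consider a protocol with $N$ calls that accepts or rejects. *Slot* $t$ consists of the input and output of call $t$. It has total dimension $D$ and output dimension $d$. Write the Choi operator of the channel in that slot as $(I+W_t)/d$, where $W_t$ has zero partial trace over the output.

The comb representation [20] gives the acceptance probability as

$$p(W_1,\dots,W_N)=\operatorname{Tr}\Big[T\bigotimes_t(I+W_t)\Big],\qquad0\le T\le\sigma.\tag{S6}$$

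Here $\sigma$ is a density operator. For each $t$, its marginal $\sigma_t$ on the first $t$ slots has the form $\sigma_t'\otimes I_{\mathrm{out}_t}/d$.

Call an operator $\Theta_S$ on a set $S$ of slots *centered* if its partial trace over each single output in $S$ vanishes. Define

$$p[\Theta_S]=\operatorname{Tr}\Big[T\Big(\Theta_S\otimes\bigotimes_{t\notin S}(I+W_t)\Big)\Big].$$

This is a mixed derivative of $p$ of order $|S|$.

**Lemma 4 (Growth inequality).** *Suppose $\|W_t\|\le1-\gamma$ for all $t$, where $0<\gamma<1$. For any centered operators $\Theta_S$ indexed by the $\ell$-subsets of $[N]$,*

$$\Big|\sum_Sp[\Theta_S]\Big|^2\le\Big(\frac{4e\ln D}{\gamma^2}\Big)^{\ell}\sum_S\|\Theta_S\|^2 .$$

The operators $\Theta_S$ need not be tensor products. This is what allows a swap to count as an operator of norm one.

*Proof. Step 1: weighted norms.* Let $q=4\ln D\ge2$. For $\tau\ge0$, put $\|X\|_\tau=\|\tau^{1/2q}X\tau^{1/2q}\|_q$, where $\|\cdot\|_q$ is the Schatten norm.

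Hiai's theorem [21] states that $(A,B)\mapsto\operatorname{Tr}(B^{b/2}X^\dagger A^aXB^{b/2})^s$ is jointly concave on positive matrices for $0<a,b\le1$ and $1/2\le s\le1/(a+b)$. Singular matrices are covered by continuity. Take $a=b=1/q$ and $s=q/2$. Then $\tau\mapsto\|X\|_\tau^q$ is concave, nonnegative and homogeneous of degree one. This has two consequences.

(i) If $\tau\le D\tau'$, then $\|X\|_\tau\le D^{1/q}\|X\|_{\tau'}$. Indeed, such a function is superadditive and hence monotone.

(ii) For any subsystem $\mathsf B$, $\|X\otimes I_{\mathsf B}\|_\tau\le\|X\|_{\operatorname{Tr}_{\mathsf B}\tau}$. This follows by averaging $\tau$ over unitaries on $\mathsf B$.

We also use the Ricard–Xu inequality [22]. For $q\ge2$ and a trace-preserving conditional expectation $\mathsf E$,

$$\|Y\|_q^2\le\|\mathsf EY\|_q^2+(q-1)\|Y-\mathsf EY\|_q^2.\tag{S7}$$

*Step 2: a martingale bound.* We claim the following for every $t$, every $\ell$ and every auxiliary system $\mathsf K$. If the $\Theta_S$ are centered operators on $\mathsf K$ and the slots $S\subseteq[t]$, with $|S|=\ell$, then

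$$\Big\|\sum_S\Theta_S\Big\|^2_{I_{\mathsf K}\otimes\sigma_t}\le\big(qD^{2/q}\big)^\ell\sum_S\|\Theta_S\|_q^2 .\tag{S8}$$

On the left, each term is extended by identities. On the right, the norm is taken on $\mathsf K$ and $S$ only.

For $\ell=0$ this is an equality, since $\operatorname{Tr}\sigma_t=1$. For $t=0<\ell$ the sums are empty. We proceed by induction on $t$.

Split the sum as $X+\Delta$, where $\Delta$ collects the sets containing $t$. Let $\tau=I_{\mathsf K}\otimes\sigma_t$, and let $\mathsf E$ be the normalized partial trace over $\mathrm{out}_t$, tensored with the identity. The weight $\tau$ acts trivially on $\mathrm{out}_t$, so multiplication by its powers commutes with $\mathsf E$. Also $\mathsf EX=X$ and $\mathsf E\Delta=0$. By (S7),

$$\|X+\Delta\|_\tau^2\le\|X\|_\tau^2+q\|\Delta\|_\tau^2 .$$

By (ii), $\|X\|_\tau\le\|X\|_{I_{\mathsf K}\otimes\sigma_{t-1}}$.

Averaging $\sigma_t$ over the $D^2$ Weyl unitaries on slot $t$ shows that $\sigma_t\le D\,\sigma_{t-1}\otimes I$. By (i), $\|\Delta\|_\tau^2\le D^{2/q}\|\Delta\|^2_{I_{\mathsf K'}\otimes\sigma_{t-1}}$, where $\mathsf K'$ is $\mathsf K$ together with slot $t$.

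Apply the induction hypothesis to $X$ with $(\ell,\mathsf K)$ and to $\Delta$ with $(\ell-1,\mathsf K')$. This proves (S8).

*Step 3: the case $W_t=0$.* Since $0\le T\le\sigma$, Hölder's inequality gives

$$|\operatorname{Tr}TX|\le\|\sigma^{1/2}X\sigma^{1/2}\|_1\le\|X\|_\sigma .$$

Use (S8) with trivial $\mathsf K$, together with $\|\Theta_S\|_q\le D^{\ell/q}\|\Theta_S\|$. As $qD^{4/q}=4e\ln D$, the lemma holds at $W_t=0$ without the factor $\gamma^{-2\ell}$.

*Step 4: general $W_t$.* We use the analogue of a random restriction [23]. Modify call $t$ as follows. With probability $1-\gamma$, apply the fixed channel given by $W_t/(1-\gamma)$ and send a dummy input to the oracle. Otherwise make the call as before.

The new protocol has acceptance probability $\tilde p(Y_1,\dots,Y_N)=p(W_1+\gamma Y_1,\dots,W_N+\gamma Y_N)$. Its derivatives at $Y=0$ are $\tilde p[\Theta_S]=\gamma^\ell p[\Theta_S]$. This holds for products of centered Hermitian operators, and by linearity for all centered $\Theta_S$. Apply Step 3 to $\tilde p$. ∎

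### B. Integration by parts over a hidden subspace

Let $A=UZU^\dagger$ with $U$ Haar random, so that $A^2=I$ and $\operatorname{Tr}A=0$. For each of the $d^2$ Pauli strings $E$, let $\partial_E$ be the derivative along the flow $A\mapsto e^{isE}Ae^{-isE}$. Thus $\partial_EA=i[E,A]$.

The identities $\sum_EEAE=0$ and $\sum_EE\otimes E=d\,\mathbb S$ give $\sum_E\partial_E^2A=-2d^2A$ and

$$\Gamma(A):=\frac1{2d^2}\sum_E\partial_EA\otimes\partial_EA=\frac{(I-A\otimes A)\,\mathbb S}d .\tag{S9}$$

Differentiating the last expression gives, on three tensor factors,

$$\frac1{2d^2}\sum_E\partial_EA\otimes\partial_E\Gamma=-\frac1d\big(\Gamma^{(12)}A^{(3)}+A^{(2)}\Gamma^{(13)}\big)\mathbb S^{(23)}.\tag{S10}$$

The operators (S9) and (S10) have norms at most $2/d$ and $(2/d)^2$, respectively. Their left sides show that the partial trace over any one factor vanishes.

Let $\varphi(Y;A)$ be linear in $Y$ and smooth in $A$. Haar invariance gives $\mathbb E\,\partial_E[\varphi(\partial_EA;A)]=0$. Summing over $E$ yields

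$$\mathbb E\,\varphi(A;A)=\frac1{2d^2}\sum_E\mathbb E\,(\partial_E\varphi)(\partial_EA;A),\tag{S11}$$

where $\partial_E\varphi$ differentiates only the second argument.

### C. The hard family

Let $A_1,\dots,A_{m-1}$ be independent copies of $A$, and let $A_0=A_m=Z$. Put $\eta=1-1/(2m)$, so that $\eta^m\ge1/2$. Choose an index $j_0\in[m]$ and $\theta\in[-1,1]$. Set $\eta_{j_0}=\theta\eta$, and $\eta_j=\eta$ for $j\ne j_0$. Let $\mathcal F_j$ have Choi operator

$$\frac{I+\eta_j\,A_{j-1}\otimes A_j}d .\tag{S12}$$

For each $j$, either tensor factor may be designated the input. Either choice gives a unital channel. Also let $Z'=|0\rangle\langle0|-|1\rangle\langle1|$, where $|0\rangle,|1\rangle$ are two computational basis vectors of $\mathbb C^d$.

**Lemma 5 (The sign is hard to find).** *Suppose a protocol with $N$ calls to $\mathcal F_1,\dots,\mathcal F_m$ identifies the sign of $\theta=\pm3\epsilon$ with probability at least $2/3$ for each sign.*

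*(a) If $j_0=\lceil m/2\rceil$, then $N\ge c\,Q_m(\epsilon)/(m^3\ln(md^2))$.*

*(b) If $j_0=1$ and $A_0$ is replaced by $Z'$, acting on the output of $\mathcal F_1$, the same bound holds with $Q_m(\epsilon/\sqrt d)$.*

*Proof. Step 1: a common form.* Merge the channels into one oracle that measures a selector $j\in[m]$ in its input and then applies $\mathcal F_j$. A slot now consists of a selector and two $d$-dimensional *legs*, so $D=md^2$.

In case (a), declare every call *marked*. In case (b), mark each $t\in[N]$ independently with probability $2/d$, and simulate $\mathcal F_1$ as follows. On a marked call, use the version with $A_0=Z$, measure $Z$ on its output, and prepare $|0\rangle$ or $|1\rangle$ accordingly. On an unmarked call, output the maximally mixed state orthogonal to $|0\rangle,|1\rangle$. This reproduces $\mathcal F_1$ exactly.

In both cases, once the marks are fixed, we have a protocol (S6) with $A_0=Z$ and

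$$W_t=\sum_j\eta_{j,t}\,|j\rangle\langle j|\otimes A_{j-1}\otimes A_j .$$

Here $\eta_{j,t}=\eta_j$, except that $\eta_{j_0,t}=0$ for unmarked $t$.

Let $\beta^2$ be the fraction of marked calls and $b^2=\mathbb E\beta^2$. Thus $b=1$ in (a) and $b=\sqrt{2/d}$ in (b). Let $\bar p(\theta)$ be the probability of answering "$+$", averaged over the marks and all $A_j$.

*Step 2: bounding one term.* Let $\Theta$ be a centered operator on $\ell\le m$ ordered slots, and let $\Theta_{\mathbf t}$ place it on distinct slots $\mathbf t=(t_1,\dots,t_\ell)$. Take weights $|u_{\mathbf t}|\le1$ that vanish unless $\nu$ specified entries of $\mathbf t$ are marked. Then $\sum_{\mathbf t}|u_{\mathbf t}|^2\le\beta^{2\nu}N^\ell$.

Group the $\ell!\le m^\ell$ orderings of each set, and apply Cauchy–Schwarz and Lemma 4 with $\gamma=1/(2m)$. For every value of the $A_j$,

$$\Big|\sum_{\mathbf t}u_{\mathbf t}\,p[\Theta_{\mathbf t}]\Big|\le\Lambda^\ell\beta^\nu\|\Theta\|,\qquad\Lambda^2=16e\,m^3N\ln D.\tag{S13}$$

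A *path of length $\ell$* is an expression $\mathbb E_A\sum_{\mathbf t}u_{\mathbf t}\,p[\Theta_{\mathbf t}]$ in which $\Theta$ is a tensor product of:

- a projector $|j\rangle\langle j|$ on each selector, where $j$ is called the *type* of that slot;
- $\ell-1$ factors of the form $\Gamma(A_a)$, each on two legs;
- two *ends* $A_a$ and $A_{a'}$ on the remaining legs.

The weights have modulus at most one, do not depend on the $A_j$, and vanish unless every slot of type $j_0$ is marked. By (S13), a path with $\nu$ slots of type $j_0$ has modulus at most $\Lambda^\ell\beta^\nu(2/d)^{\ell-1}$.

For fixed marks, $\partial_\theta\mathbb E_Ap$ is a path of length one and type $j_0$, with ends $A_{j_0-1}$ and $A_{j_0}$. In particular,

$$|\bar p'(\theta)|\le b\Lambda.\tag{S14}$$

*Step 3: extending a path.* Suppose a path of length $\ell<m$ has an end $A_a$ with $1\le a\le m-1$. Apply (S11), with that end as the linear argument. The derivative can act in three places.

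1. It can act on a factor $I+W_t$ in an unused slot. The matrix $A_a$ occurs there in the types $a$ and $a+1$. We get two paths of length $\ell+1$. In each, the old end is joined to the new slot by $\Gamma(A_a)$, and the weight is multiplied by the corresponding $\eta_{j,t}$. The new end is $A_{a-1}$ for type $a$, and $A_{a+1}$ for type $a+1$.
2. It can act on the other end, if that end is also $A_a$. The two ends are replaced by (S9).
3. It can act on an existing factor $\Gamma(A_a)$. That factor and the end are replaced by (S10).

The last two cases give at most $\ell$ *closed terms*, and none when $\ell=1$. Each involves a centered operator on $\ell$ slots with norm at most $(2/d)^\ell$. By (S13), each has modulus at most $(2\Lambda/d)^\ell$. We do not expand closed terms further.

Starting from the path of Step 2, extend every path until it has length $m$ or both ends have indices in $\{0,m\}$. At most $2^{\ell-1}$ paths of length $\ell$ arise. Each extension changes the index of one end by one.

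In case (a), the initial ends are at distances $j_0-1$ and $m-j_0$ from $\{0,m\}$. These add to $m-1$, so no path stops before length $m$.

In case (b), one end is $A_0$ throughout, and the other has index at most $\ell$ at length $\ell$. A path can therefore stop at length $\ell<m$ only by returning to $A_0$ through a second slot of type 1. It then has $\ell\ge2$ and $\nu\ge2$. Averaged over the marks, its modulus is at most $\Lambda^\ell b^2(2/d)^{\ell-1}=(2\Lambda/d)^\ell$, the same as for one closed term.

Put $x=4\Lambda/d$. Summing all terms and using $\mathbb E\beta\le b$ gives, in both cases,

$$|\bar p'(\theta)|\le b\,\Lambda\,x^{m-1}+\frac12\sum_{\ell=2}^{m-1}\ell\,x^\ell .\tag{S15}$$

*Step 4: conclusion.* Success requires $\bar p(3\epsilon)-\bar p(-3\epsilon)\ge1/3$. Hence $|\bar p'(\theta)|\ge1/(18\epsilon)$ for some $\theta$, and (S14) gives $\Lambda\ge1/(18b\epsilon)$.

If $x>1/4$, then also $\Lambda>d/16$, so $\Lambda^m\ge(d/16)^{m-1}/(18b\epsilon)$.

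If $x\le1/4$, the last term of (S15) is at most $7/72<1/(30\epsilon)$. Then $\Lambda^m\ge(d/4)^{m-1}/(45b\epsilon)$.

Either way,

$$45\,\Lambda\ge\max\big\{(b\epsilon)^{-1},\ d^{1-1/m}(b\epsilon)^{-1/m}\big\}.$$

Thus $\Lambda^2\ge c\,Q_m(b\epsilon)$, which proves both parts. ∎

## III. The key cases

### A. Words in channels and adjoints

*Proof of Theorem 1.* The upper bound follows from Lemmas 1 and 2, since the estimator makes $kM$ calls.

For the lower bound, let one letter of run $j$ be the channel (S12), and let all other letters be the identity. Place $A_{j-1}$ on $\mathsf L_j$ and $A_j$ on $\mathsf R_j$. Then

$$\mathcal T_j(X)=\operatorname{tr}(X)I+\eta_j\operatorname{tr}(A_{j-1}X)A_j .$$

Since $\operatorname{tr}A_j=0$, $\operatorname{tr}A_j^2=1$ and $Z^T=Z$, equation (S1) gives

$$f(X)=\operatorname{tr}(X)I+\theta\eta^m\operatorname{tr}(ZX)\,Z.\tag{S16}$$

For $\theta=\pm3\epsilon$, the target $\operatorname{tr}[Zf(Z)]=\theta\eta^m$ has modulus at least $3\epsilon/2$. An estimate within $\epsilon$ reveals its sign, so Lemma 5(a) applies. ∎

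*Proof of Theorem 2.* Let $\mathcal F_0$ be the initial forward run, or the identity if there is none. Number the other runs $1,\dots,r$. Prepare $M\ge d$ copies of $\omega_0=\mathcal F_0(\rho)$ on a register $\mathsf R_0$. In (1), replace $P'$ by $d\,\mathbb S_{\mathsf R_0\mathsf L_1}$, and average over the copies of all $r+1$ states.

Tracing out $\omega_0$ gives (1) with $P=d\,\omega_0$, so the mean is $\operatorname{Tr}[Of(\rho)]$. For $0\notin S$, (S4) applies with $\operatorname{tr}P^2\le d$. For $0\in S$, the same argument gives $\langle H_S^2\rangle\le d^{2(|S|-1)}\operatorname{Tr}\omega_0$. By (S3), the variance is at most

$$\frac{rd}M\Big(1+\frac{d^2}M\Big)^{r-1}+\frac1M\Big(1+\frac{d^2}M\Big)^r\le\frac{3rd}M\Big(1+\frac{d^2}M\Big)^{r-1}.$$

Lemma 1, applied with $\epsilon/\sqrt d$, gives the upper bound.

For the lower bound, make the initial forward run the identity. Use the previous construction on the other $r$ runs, with $j_0=1$ and $A_0$ replaced by $Z'$. Run 1 is backward, so $Z'$ acts on an output. For $\rho=|0\rangle\langle0|$ we get $\operatorname{Tr}[Zf(\rho)]=\theta\eta^r$, and Lemma 5(b) applies. ∎

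### B. Concatenation from short experiments

*Proof of Theorem 3.* Divide the $k$ steps into $m$ blocks of length at most $w$. Lemmas 1 and 3 give the upper bound in both models, with at most $2kM$ calls.

For the lower bounds, designate $A_{j-1}$ as the input factor in (S12). Then

$$\mathcal F_j(X)=\operatorname{tr}(X)I+\eta_j\operatorname{tr}(A_{j-1}^TX)A_j .$$

Put a channel $\mathcal G_j$, specified below, at position $1+(j-1)w$, and put the identity elsewhere. Any $w$ consecutive positions contain at most one $\mathcal G_j$.

(a) Let $\mathcal G_j=\mathcal F_j$ for odd $j$. For even $j$, let $\mathcal G_j$ be the complex conjugate channel,

$$\mathcal G_j(X)=\operatorname{tr}(X)I+\eta_j\operatorname{tr}(A_{j-1}X)A_j^T .$$

The concatenation is again (S16). For $\rho=|0^n\rangle\langle0^n|$ and $O=Z$, the target is $\theta\eta^m$.

We now use the usual partial-transposition argument for local operations. Conjugate all states and operations of one laboratory, including its unknown channel. This leaves the conditional distributions of its classical messages unchanged. Doing so in every laboratory that holds an even-numbered $\mathcal G_j$ yields a protocol with the same output distribution that calls only the $\mathcal F_j$. Lemma 5(a) applies.

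(b) Let $K$ be the power of two in $(2k,4k]$. Split the system into a clock $\mathbb Z_K$ and a register of dimension $d/K\ge2$, and build the hard family on that register. Take $\mathcal G_j(X)=\mathcal F_j(X^T)$. This is a channel, since its Choi operator is (S12) with $A_{j-1}$ transposed. The concatenation is again (S16).

Let $\mathcal E$ measure the clock value $i$, apply the channel at position $i+1$, and advance the clock modulo $K$. Positions beyond $k$ hold the identity. Starting from clock value 0, $\mathcal E^k$ applies the whole concatenation.

Since $K\ge mw$, each experiment meets at most one $\mathcal G_j$, even if the clock wraps around. Its input is known, so a simulator can sample the clock value and compute the conditional state $\tau$ of the register. The simulator obtains $\mathcal G_j(\tau)$ by calling $\mathcal F_j$ on $\tau^T$. Lemma 5(a) applies in dimension $d/K$, which reduces $Q_m$ by a factor of at most $K^2\le16k^2$. ∎

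### C. Average-case prediction and repeated letters

*Proof of Corollary 1.* In the hard instances, $\operatorname{Tr}[Zf(\rho)]=\theta\eta^m\operatorname{Tr}(Z\rho)$. For random product stabilizer states, $\mathbb E\operatorname{Tr}(Z\rho)^2=1/3$. Suppose a predictor $h$ has mean squared error at most $1/27$. By Cauchy–Schwarz, $3\,\mathbb E_\rho[h(\rho)\operatorname{Tr}(Z\rho)]$ is within $1/3$ of $\theta\eta^m$. Computing it needs no calls, so the lower bounds hold with $\epsilon=1/3$.

Conversely, discarding the Pauli terms of weight at least $\kappa$ from an observable $B$ causes mean squared error at most $(2/3)^\kappa\|B\|^2$ under any locally flat distribution [2, Corollary 13]. Take $B=f^\dagger(O)$ and a large constant $\kappa$. Only $n^{O(1)}$ coefficients $\operatorname{tr}[Of(P)]$ remain. Estimate each to error $n^{-O(1)}$, using medians to make all estimates correct together. In the setting of Theorem 3(a), obtain them from the inputs $I/d$ and $(I\pm P)/d$ for $P\ne I$. ∎

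*Proof of Corollary 2.* The upper bounds are unchanged. For the lower bounds, use the same clock $\mathbb Z_K$. Take a hard tuple $\mathcal E_1,\dots,\mathcal E_k$ in dimension $d/K$, and extend it by identities to all indices in $\mathbb Z_K$. Define the unital channel

$$\mathcal E(|i\rangle\langle i'|\otimes X)=\frac{\delta_{ii'}}2\Big(|i{+}1\rangle\langle i{+}1|\otimes\mathcal E_{i+1}(X)+|i{-}1\rangle\langle i{-}1|\otimes\mathcal E_i(X)\Big).$$

One call to $\mathcal E$ is simulated by at most one call to the tuple. The adjoint $\mathcal E^\dagger$ has the same form, with every $\mathcal E_i$ replaced by $\mathcal E_i^\dagger$.

Since $K>2k$, the clock can move from $0$ to $k$ in $k$ steps only by always advancing. That branch of $\mathcal E^{s_k}\circ\cdots\circ\mathcal E^{s_1}$ has weight $2^{-k}$ and applies the original word.

Tensor the input with the clock projector $|0\rangle\langle0|$ and the observable with $|k\rangle\langle k|$. The target is multiplied by $2^{-k}/K$ in Theorem 1 and by $2^{-k}$ in Theorem 2. As $2^kK\epsilon\le1/3$, those theorems apply at the rescaled accuracy and dimension. The rescaling changes the bounds by a factor depending only on $k$. ∎
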